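\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\STC}{\texttt{STC}}
\newcommand{\Next}{\texttt{Next}}
\newcommand{\Geo}{\texttt{Geo}}
\newcommand{\Round}{\texttt{Round}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Memory Efficient Exact Sampling from an Unknown Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the memory needed to sample from the stationary distribution of an unknown irreducible Markov chain with $N$ states, when no bound on the mixing time is given. The classical efficient methods, such as coupling from the past and cycle popping, store a table with $N$ entries. We propose \STC{} (Single Token Coupling), which needs no such table. Given a simulator, it draws an exact sample using $\cO(\ln (N t_h))$ bits and $\cO(t_h \ln N)$ transitions, where $t_h$ is the maximal hitting time. Given one sample path and $S$ bits, the optimal worst-case number of transitions is $\Theta(t_h(N/S+\ln N))$, for exact and approximate sampling alike, and \STC{} attains it. If the cost of simulation is measured against the smaller average hitting time $t_a$, exactness has a price. Up to logarithmic factors, approximate sampling takes $t_a$ transitions with logarithmic memory, whereas exact sampling takes $t_aN/S$.
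\end{abstract}

\section{Introduction and related work}\label{sec:intro}

\subsection{Introduction and contribution}
Let $P$ be an irreducible transition matrix on $\Omega=\{1,\dots,N\}$ with stationary distribution $\pi$. An experimenter knows $N$, can observe transitions, and wants a state with distribution $\pi$. She has no information on how fast the chain mixes, so the observations must also tell her when to stop. It has been known since the 1990s that this can be done, even without any bias, in a time comparable to the hitting times of the chain \cite{Aldous,Wilson96,PW98}. These algorithms keep one record per state. To our knowledge it has remained open whether so much memory is needed, and how the number of observations must grow when less is available. We answer both questions.

\subsubsection{Our contribution}
(a) We propose \STC{}, an exact sampler which, given a simulator, uses logarithmic memory and a number of transitions within a factor $\cO(\ln N)$ of the maximal hitting time $t_h$ (Theorem~\ref{th:sim}). (b) For a single sample path, we determine the trade-off between memory and path length up to universal constants (Theorems~\ref{th:path} and~\ref{th:pathlb}). (c) For a simulator, we determine the trade-off in terms of the average hitting time $t_a$ up to logarithmic factors, and find that it separates exact from approximate sampling (Theorems~\ref{th:approx}--\ref{th:exactlb}). Table~\ref{tab:summary} collects the results. We assume neither reversibility nor aperiodicity, and no algorithm is told $t_h$ or $t_a$.

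\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Access and class of chains & Exact & Approximate\\
\midrule
One path, $t_h\le H$ & $HN/S$ & $HN/S$\\
Simulator, $t_h\le H$ & $H$ & $H$\\
Simulator, $t_a\le H$ & $HN/S$ & $H$\\
\bottomrule
\end{tabular}
\caption{\label{tab:summary}Optimal worst-case number of transitions with $S$ bits, up to factors polylogarithmic in $H$. Here $H\ge4N$, $C\ln^2H\le S\le N$ for a universal constant $C$, and approximate means total variation error $1/8$.}
\end{table}

\subsection{Sampling without a mixing time}
Many learning procedures need a stationary expectation $\sum_x\pi(x)f(x)$. The average reward of a policy and a posterior mean in Markov Chain Monte Carlo are two examples. Running the chain for a fixed time leaves a bias which averaging does not remove, and whose size is unknown if the mixing time is unknown. An exact sample $X\sim\pi$ gives the unbiased estimate $f(X)$, and independent samples give ordinary confidence intervals. Exact samplers for unknown chains have been used in average-reward reinforcement learning \cite{Zahavy} and in sampling from pairwise comparisons \cite{Fotakis}. Since simulating a trajectory only requires storing one state, the table kept by the sampler dominates the memory of such a procedure.

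\subsection{Hitting times of Markov chains}
Write $\tau_A=\min\{t\ge0:X_t\in A\}$ and $\tau_y=\tau_{\{y\}}$. The maximal and average hitting times are
$$
t_h=\max_{x,y}\EE_x\tau_y,\qquad t_a=\sum_y\pi(y)\EE_x\tau_y .
$$
The second sum does not depend on $x$, and $(N-1)/2\le t_a\le t_h$. The ratio $t_h/t_a$ can be arbitrarily large when some states are rare. Hitting times, rather than mixing times, govern our problem because a state which has never been examined might carry almost all of the stationary mass.

\subsection{Related work}

\subsubsection{Unknown chains}
Asmussen, Glynn and Thorisson \cite{AGT} showed that knowing $N$ makes exact sampling possible. Lov\'asz and Winkler \cite{LW} gave a rule with time polynomial in $t_h$. With a simulator, Aldous \cite{Aldous} obtained error $\epsilon$ in time $\cO(t_a/\epsilon^2)$. The closest results to ours are due to Propp and Wilson \cite{Wilson96,PW98}. They sample exactly from one path in a constant multiple of the cover time, which is $\cO(t_h\ln N)$, and from a simulator in time $\cO(t_a)$. The algorithms of \cite{LW,Aldous,Wilson96,PW98} use memory at least linear in $N$.

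\subsubsection{Regeneration}
The outer loop of \STC{} is Wilson's read-once coupling from the past \cite{Wilson00}, closely related to the multigamma coupler \cite{MG}. Lee, Doucet and {\L}atuszy\'nski \cite{LDL} implement such schemes from a known lower bound on the probability of reaching an atom. Our contribution to this scheme is a coupling whose coalescence can be certified in small memory, with no such bound and no monotonicity.

\subsubsection{Estimation in small memory}
Combes and Touati \cite{CT} bound the spectral gap of a reversible chain in polylogarithmic memory. We use two of their tools: estimating traces through return probabilities, and emulating a simulator by waiting for a path to reach a prescribed state. Truncated return times are used in \cite{LOS} to estimate single entries of $\pi$. The random sets of section~\ref{sec:ext} play the role of the roots of random forests in \cite{AG}. Walking until a smaller element is met is the cycle leader technique for permuting in place \cite{FMP}, and we store our order by min-wise hashing \cite{Indyk}.

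\subsubsection{Lower bounds under memory constraints}
Theorem~\ref{th:pathlb} reduces sampling to the detection of one unusual coordinate. Its information argument follows the approach of \cite{Shamir,BGMNW}. Theorem~\ref{th:exactlb} needs a different method, since it is false for approximate samplers. There we describe a memory configuration by the cuts which it has certainly crossed, as Potechin \cite{Potechin} does for monotone switching networks.

\medskip
Section~\ref{sec:model} sets up the model. We describe \STC{} in section~\ref{sec:alg} and analyze it in section~\ref{sec:analysis}. Section~\ref{sec:ext} treats the average hitting time and section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Definitions}
Throughout, $N\ge2$ and all implied constants are universal. Fix a state $o$, called the root, and let $P_o$ be $P$ without row and column $o$. For $y\ne o$ define
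$$
g_o(y)=\sum_{k\ge0}P_o^k(y,y),\qquad \Gamma_o=\sum_{y\ne o}g_o(y)=\sum_{k\ge0}\tr(P_o^k).
$$
From any start, the expected number of visits to $y$ before $\tau_o$ is at most $g_o(y)$. We also have $g_o(y)=\pi(y)(\EE_y\tau_o+\EE_o\tau_y)$; for this identity, and for the fact that $t_a$ does not depend on the start, see \cite[Chapter 2]{AF}. Summing over $y$ gives
\begin{equation}\label{eq:trace}
\max_x\EE_x\tau_o\le\Gamma_o,\qquad t_a\le\Gamma_o,\qquad \sum_o\pi(o)\Gamma_o=2t_a .
\end{equation}

\subsection{Computational models}

\subsubsection{The simulator model}
One may call $\Next(x)$ for any state $x$. The answer has distribution $P(x,\cdot)$, independently of the past.

\subsubsection{The path model}
One reads a trajectory $X_0,X_1,\dots$ once and in order, with $X_0$ arbitrary. As in \cite{CT}, a call $\Next(x)$ can be emulated by waiting until the path is at $x$ and reading one more state. The strong Markov property shows that the answer has the right distribution. The wait has mean at most $t_h$, and there is no wait if $x$ is the previous answer.

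\subsubsection{Samplers and their cost}
Between two observations, all that a sampler retains is a binary string, its \emph{configuration}. A configuration determines either an output, in which case the sampler halts, or the next request. The initial configuration may be random, and each new configuration is a randomized function of the previous one and of the observation. Internal computation is not charged.

An \emph{$\epsilon$-sampler} halts almost surely on every irreducible chain on $\Omega$, and its output is within total variation distance $\epsilon$ of $\pi$. It is \emph{exact} if $\epsilon=0$. On a given chain, $T$ denotes the expected number of observed transitions and $S$ the expected maximal length of the configuration. In the path model, correctness is required for every $X_0$, and costs are maximized over $X_0$.

\section{The STC Algorithm}\label{sec:alg}

\subsection{Retrieving $\pi$ from a regeneration}
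Fix $q\in(0,1)$. A \emph{coin} is an independent toss which shows heads with probability $q$. The subroutine $\Geo(z)$ tosses coins, replaces $z$ by $\Next(z)$ after each tails, and returns $z$ at the first heads. Its kernel is
$$
K=q\sum_{k\ge0}(1-q)^kP^k,\qquad\text{and}\qquad \pi K=\pi .
$$
Let $\nu=K(o,\cdot)$. Suppose that $K(x,\cdot)=\alpha\nu+Q(x,\cdot)$ for all $x$, where $\alpha>0$ and $Q$ is nonnegative. Then $\pi=\alpha\nu+\pi Q$. The rows of $Q$ sum to $1-\alpha$, so iterating gives
\begin{equation}\label{eq:regen}
\pi=\alpha\sum_{k\ge0}\nu Q^k .
\end{equation}
To sample from \eqref{eq:regen}, we need an observable event whose probability $\alpha$ is the same for all $x$, and on which the walk from $x$ reaches $o$.

\subsection{Sweeps}
Consider a procedure which calls \Next{}, and place a \emph{token} on some state. Whenever the procedure calls $\Next(z)$ with the token at $z\neq o$, the token moves to the answer. The procedure does not see the token. We call the procedure a \emph{sweep} if it halts almost surely and the token is then at $o$, wherever it started. The number of calls $L$ is the \emph{length} of the sweep.

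A sweep guarantees that $N$ tokens would all have met, so it is enough to follow one of them. Our regeneration event is that a sweep ends before any coin shows heads.

\subsection{Algorithm statement}
Algorithm~\ref{alg:stc} describes one attempt of \STC{}. The first round of the attempt controls its cost: if $q$ is badly chosen the main loop is long, but it is entered correspondingly rarely.

\begin{algorithm}[ht]
\caption{One attempt of \STC{} (Single Token Coupling)}\label{alg:stc}
\begin{algorithmic}
\STATE {\bfseries Input:} a root $o$, a sweep for $o$, a probability $q\in(0,1)$
\STATE {\bfseries Subroutine} $\Round(x)$:
\STATE set $z\gets x$ and start a fresh sweep;
\FOR{each call $\Next(v)$ requested by the sweep}
\STATE toss a coin;
\STATE on heads, return $z$ if $v=z\ne o$, and return $\Geo(z)$ otherwise;
\STATE on tails, make the call, and if $v=z\ne o$ set $z$ to its answer;
\ENDFOR
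\STATE return the symbol $\top$.
\STATE {\bfseries Attempt:}
\STATE if $\Round(o)\ne\top$, report failure and stop;
\STATE $y\gets\Geo(o)$;
\REPEAT
\STATE $x\gets y$; $y\gets\Round(x)$;
\UNTIL{$y=\top$}
\STATE {\bfseries Output:} $x$
\end{algorithmic}
\end{algorithm}

\section{Analysis of STC}\label{sec:analysis}

\subsection{A generic analysis}
By a \emph{run} we mean one execution of \Geo{} or one possibly interrupted sweep.

\begin{proposition}\label{prop:generic}
An attempt succeeds with probability $\alpha=\EE(1-q)^L\ge1-q\EE L$. Given success, its output has distribution $\pi$. In expectation it makes at most $5$ runs and at most $5/q$ calls.
\end{proposition}
\begin{proof}
The sweep ignores the token, so $\Round(x)=\top$ with probability $\alpha>0$ for every $x$. Let $Q(x,y)$ be the probability that $\Round(x)=y\in\Omega$.

For the analysis, extend a round which returns $\top$ by $\Geo(o)$; the token is then at $o$. Whether a requested call would move the token is decided before its coin and its answer are drawn. Hence, in an extended round, each move of the token uses a fresh coin and a fresh transition, and the token stops at the first heads among its own coins. Its final position therefore has distribution $K(x,\cdot)$. This gives $K(x,\cdot)=\alpha\nu+Q(x,\cdot)$. The main loop outputs a state with distribution $\alpha\sum_k\nu Q^k$, which is $\pi$ by \eqref{eq:regen}.

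The expected number of rounds is $1+\alpha\cdot\alpha^{-1}=2$. Each has at most two runs, and there is at most one other run. A run ends no later than its first heads, so given the past it makes at most $1/q$ calls in expectation.
\end{proof}

We may thus repeat attempts until one succeeds, choosing their inputs from past observations in any way. If this halts almost surely, the output is exact. It remains to design short sweeps with little memory.

\subsection{The simulator model}
Take a total order on $\Omega$ whose least element is $o$. The \emph{ordered sweep} goes through the states $x\ne o$ in decreasing order. For each, it simulates the chain from $x$ until a state smaller than $x$ is reached.

This is a sweep. Indeed, by induction the token is at $x$ or below when $x$ is handled. If it is at $x$, the walk carries it to a smaller state. If it is below $x$, it does not move, because the walk only makes calls at $x$ and above.

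A random order is too large to store, so we use a hash function. Let $p$ be the least prime with $p\ge\max(N,5)$, and let $\phi$ be a uniform polynomial of degree at most $4$ modulo $p$. Order the states $x\ne o$ by $\phi(x)\in\{0,\dots,p-1\}$, breaking ties by index. Each sweep draws its own $\phi$.

\begin{proposition}\label{prop:ordered}
This sweep uses $\cO(\ln N)$ bits, and $\EE L\le27\,t_h(1+\ln N)$.
\end{proposition}

\begin{theorem}\label{th:sim}
In the simulator model there is an exact sampler with
$$
S=\cO(\ln(Nt_h))\qquad\text{and}\qquad T=\cO(t_h\ln N).
$$
\end{theorem}
\begin{proof}
Use the sweep above with $o=1$, and take $q=2^{-j}$ in attempt $j=1,2,\dots$. Attempt $j$ uses $\cO(j+\ln N)$ bits and $\cO(2^j)$ calls in expectation. It succeeds with probability at least $3/4$ once $2^j\ge4\EE L$. Summing the costs (Fact~\ref{fact:doubling}) gives the result.
\end{proof}

\subsection{The path model}
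Restarts are expensive on a path, so we use a sweep made of a single walk. It starts at $o$, continues until it has checked that all states were visited, and then returns to $o$. The walk picks up the token at its first visit to the token's state, and drops it at $o$.

To check the visits, fix an integer $1\le s\le N$. Split $\Omega$ into $\lceil N/s\rceil$ consecutive batches of at most $s$ states, and append $\lfloor\log_2s\rfloor+1$ empty batches. Batches are opened in order, the first at time $0$. A state is \emph{pending} from the opening of its batch until its next visit. Once batch $i-1$ is open, batch $i$ is opened as soon as
$$
\text{batch } i-a \text{ has at most } s2^{-a} \text{ pending states, for all } 1\le a<i .
$$
When the last batch is opened no state is pending, and the check ends. The decreasing quotas let the check advance without waiting for the slowest state of each batch, which would cost a factor $\ln s$.

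\begin{proposition}\label{prop:cover}
This sweep uses $5s+\cO(\ln N)$ bits, and $\EE L=\cO(t_h(N/s+\ln N))$.
\end{proposition}

\begin{theorem}\label{th:path}
For every integer $1\le s\le N$ there is an exact sampler in the path model with
$$
S=\cO(s+\ln(Nt_h))\qquad\text{and}\qquad T=\cO\Big(t_h\Big(\frac Ns+\ln N\Big)\Big).
$$
\end{theorem}
\begin{proof}
Take $o=1$ and repeat the following stage until it succeeds: perform a complete sweep, record its length $L'$, and make one attempt with $q=1/(2L')$. Since $L$ and $L'$ are i.i.d., a stage succeeds with probability
$$
\EE\Big(1-\frac1{2L'}\Big)^{L}\ge\frac12\,\PP(L\le L')\ge\frac14 .
$$
Every run is a single walk, so it requires at most one wait. By Proposition~\ref{prop:generic}, a stage reads at most $11\EE L+6t_h$ transitions in expectation. Apart from the sweep, we store $\cO(1)$ states and the value $L'$. The largest $L'$ is at most the total time, so by Jensen's inequality it takes $\cO(\ln T)$ bits in expectation.
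\end{proof}

\subsection{Optimality}
Additional memory can improve Theorem~\ref{th:sim} by at most a factor $\cO(\ln N)$ in the worst case. This follows from a standard argument, which we include for completeness.

\begin{proposition}\label{prop:easy}
For $H\ge4N$ there is a chain with $t_h\le H$ on which every $\frac18$-sampler in the simulator model has $T\ge H/32$.
\end{proposition}

On a single path, memory matters even if an error is allowed.

\begin{theorem}\label{th:pathlb}
There are constants $c>0$ and $N_0$ such that, for $H\ge N\ge N_0$, there is a reversible chain with $t_h=H$ on which every $\frac18$-sampler in the path model has
$$
T\ge cH\Big(\frac N{S+1}+\ln N\Big).
$$
\end{theorem}

Theorems~\ref{th:path} and~\ref{th:pathlb} match up to constants as soon as $S$ exceeds a constant multiple of $\ln H$. The hard chain mixes in one step. All of the time is spent verifying that no state is missing.

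\section{Extensions}\label{sec:ext}
With a simulator and linear memory, $\cO(t_a)$ calls suffice for exact sampling \cite{Wilson96}. We now determine how much of this guarantee survives with less memory. In this section we work in the simulator model and write $\ell=\ln(4Nt_a)$.

\subsection{Trace estimates}
By \eqref{eq:trace}, a small trace $\Gamma_o$ certifies that $o$ is reached quickly from every state. Testing this at time scale $n$ with a full walk from each state would cost $Nn$ calls. Instead, we drop a walk as soon as its frequency of returns falls below a random threshold.

Fix $o$ and an integer $n\ge2$. To \emph{probe} $y\ne o$ at scale $n$, draw $U$ uniformly from $\{\frac1n,\frac2n,\dots,1\}$ and simulate the chain from $y$, with $o$ made absorbing. Let $V_t$ count the visits to $y$ at times $0,\dots,t-1$. Stop at the first $t\le n$ with $V_t<Ut$. If there is no such $t$, then $y$ is \emph{selected}. A \emph{pass} probes every $y\neq o$ once, independently.

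Take $q=1/n$, and let $w(y)$ be the probability that $\Geo(y)$ ends at $y$ without visiting $o$. Thus $w(o)=0$. Write $w(A)=\sum_{y\in A}w(y)$.

\begin{proposition}\label{prop:probe}
(i) A probe of $y$ makes at most $g_o(y)(1+\ln n)$ calls in expectation. It selects $y$ with probability between $w(y)/16$ and $g_o(y)/n$.

(ii) For every $x$, with probability at least $1/2$, the set $R$ of states visited by $\Geo(x)$ contains $o$ or satisfies $w(R)>1/2$.
\end{proposition}

\subsection{Approximate sampling}
If passes rarely select anything, we can be confident that $w(\Omega)\le1/2$. Part (ii) then shows that $K$ mixes in a few steps.

\begin{theorem}\label{th:approx}
For $0<\epsilon\le1/8$ there is an $\epsilon$-sampler with
$$
S=\cO(\ell+\ln\ln(1/\epsilon))\qquad\text{and}\qquad T=\cO(t_a\,\ell\ln(\ell/\epsilon)).
$$
\end{theorem}

\subsection{Exact sampling}
Proposition~\ref{prop:probe} also shows that the selected states are hit quickly from everywhere. Storing them, and placing them first in the order, shortens the ordered sweep.

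\begin{theorem}\label{th:hubs}
For every integer $1\le s\le N$ there is an exact sampler with
$$
S=\cO(s\ln^2N+\ell)\qquad\text{and}\qquad T=\cO\Big(t_a\Big(\frac Ns+\ell^3\Big)\Big).
$$
\end{theorem}

The factor $N/s$, which is absent from Theorem~\ref{th:approx}, is necessary up to logarithms.

\begin{theorem}\label{th:exactlb}
There are constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $H\ge4N$ and $\bar S\ge1$. If an exact sampler has $S\le\bar S$ on all chains with $t_a\le H$, then on one of these chains
$$
T\ge c\,\frac{HN}{\bar S\ln^2N}.
$$
\end{theorem}

For example, suppose that $t_a\le 4N$ and that memory is polylogarithmic. Error $N^{-100}$ can be reached with a nearly linear number of calls, while error zero requires a nearly quadratic number in the worst case.

\section{Conclusion}\label{sec:conclusion}
We have shown that an unknown Markov chain can be sampled exactly in logarithmic memory, and we have determined the cost of a memory constraint. With a simulator it is at most a logarithmic factor relative to $t_h$. It is a factor of about $N/S$ on a single path, and also for exact sampling relative to $t_a$. We do not know whether the factor $\ln N$ in Theorem~\ref{th:sim} is necessary, nor the right logarithmic factors in section~\ref{sec:ext}. The chains used for Theorem~\ref{th:exactlb} are not reversible, and it would be interesting to know whether the separation persists for reversible ones.

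\appendix

\section{Preliminary technical lemmas}

\begin{fact}\label{fact:doubling}
Run stages with consecutive indices $j\ge1$, starting no later than $j_0$, until one succeeds. Given the past, suppose that stage $j$ has expected cost at most $2^j\psi(j)$, and succeeds with probability at least $3/4$ if $j\ge j_0$. Suppose that $\psi$ is nondecreasing and $\psi(j+i)\le(1+i)^3\psi(j)$. Then the expected total cost is $\cO(2^{j_0}\psi(j_0))$, and the last index has mean at most $j_0+1$.
\end{fact}
\begin{proof}
Stage $j_0+i$ is reached with probability at most $4^{-i}$, and $\sum_i2^{-i}(1+i)^3<\infty$. The stages before $j_0$ cost at most $2^{j_0}\psi(j_0)$ in total.
\end{proof}

The next fact provides a good root.

\begin{fact}\label{fact:root}
If $o=\Geo(1)$, then $\PP(\Gamma_o>\lambda)\le2t_a/\lambda+qt_a$ for all $\lambda>0$.
\end{fact}
\begin{proof}
Run the chain from $1$, tossing a coin before each step, and draw $Y\sim\pi$ independently. The position at the first heads from time $\tau_Y$ on has distribution $\pi K=\pi$. It equals the output of \Geo{} unless heads occurs before $\tau_Y$, which has probability at most $q\EE\tau_Y=qt_a$. Conclude by \eqref{eq:trace} and Markov's inequality.
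\end{proof}

All lower bounds use the behavior of a sampler on reducible chains. A nonempty set $F$ is \emph{closed} if $P(x,F)=1$ for all $x\in F$.

\begin{fact}\label{fact:closed}
Run an $\epsilon$-sampler, in either model, on a transition matrix $P$ with a closed set $F$. It outputs a state outside $F$ with probability at most $\epsilon$. In particular, if $P$ has two disjoint closed sets, it halts with probability at most $2\epsilon$.
\end{fact}
\begin{proof}
Let $P_\eta$ jump to a fixed state of $F$ with probability $\eta$, jump to a uniform state with probability $\eta^2$, and follow $P$ otherwise. This chain is irreducible. Balancing the flows into and out of $F$ gives $\pi_\eta(\Omega\setminus F)\le\eta$. On $P_\eta$, the probability of an output outside $F$ within $t$ transitions is thus at most $\epsilon+\eta$. Let $\eta\to0$, and then $t\to\infty$.
\end{proof}

We also use two classical inequalities. The first is Doob's inequality for reversed martingales. The second follows from negative association \cite{DR}.

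\begin{fact}\label{fact:max}
If $\xi_1,\xi_2,\dots$ are i.i.d.\ and nonnegative with mean $m>0$, then with probability at least $1/2$ we have $\xi_1+\dots+\xi_k\le2km$ for all $k$.
\end{fact}

\begin{fact}\label{fact:na}
Color the elements of a finite set independently. If each $f_i$ is a nonnegative, nonincreasing function of the set of elements with color $i$, then $\EE\prod_if_i\le\prod_i\EE f_i$.
\end{fact}

\section{Proof of Proposition~\ref{prop:ordered}}
The sweep stores $\phi$, the state being handled and the position of the walk. We bound its length in three steps.

First let $A\subseteq\Omega\setminus\{o\}$ be nonempty. For $x\in A$, let $m_x$ be the mean hitting time of $(A\cup\{o\})\setminus\{x\}$ from $x$, and let $M=\sum_{x\in A}m_x$. We claim that
\begin{equation}\label{eq:three}
M\le3t_h .
\end{equation}
Start the chain at $o$. Attach to $x\in A$ the steps from $\tau_x$ until the next visit to $(A\cup\{o\})\setminus\{x\}$. These sets of steps are disjoint. If $y\in A$ and $\tau_x<\tau_y$, the steps attached to $x$ are completed by time $\tau_y$. The strong Markov property gives
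$$
t_h\ge\EE_o\tau_y\ge\sum_{x\in A\setminus\{y\}}\PP_o(\tau_x<\tau_y)\,m_x .
$$
Multiply by $m_y$ and sum over $y\in A$. Since $\PP_o(\tau_x<\tau_y)+\PP_o(\tau_y<\tau_x)=1$ and $m_x\le t_h$, we get
$$
Mt_h\ge\frac12\Big(M^2-\sum_{x\in A}m_x^2\Big)\ge\frac12M(M-t_h),
$$
which proves \eqref{eq:three}.

Next suppose that the order of $\Omega\setminus\{o\}$ is uniformly random. Given the set $A$ of its $k$ least elements, the $k$-th is uniform in $A$. By \eqref{eq:three}, its walk has mean length at most $3t_h/k$. The sweep then has mean length at most $3t_h(1+\ln N)$.

Finally we compare the two orders. With $R_t=\{X_0,\dots,X_t\}$, any random order independent of the walks satisfies
$$
\EE L=\sum_{x\ne o}\EE_x\sum_{t<\tau_o}\PP(x\text{ is least in }R_t\mid R_t).
$$
For the uniform order the inner probability is $1/|R_t|$. It suffices to bound it by $9/|R_t|$ for the hashed order. Fix $R\ni x$ with $|R|=k\ge2$. The values of $\phi$ are uniform and $5$-wise independent. Given $\phi(x)=i$, the number $Z$ of $y\in R\setminus\{x\}$ with $\phi(y)<i$ is a sum of $4$-wise independent indicators, with mean $\mu=(k-1)i/p$. Hence $\EE(Z-\mu)^4\le3\mu^2+\mu$, and $\PP(Z=0)\le\min(1,4/\mu^2)$. Averaging over $i$,
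$$
\PP(x\text{ is least in }R)\le\frac1p+\int_0^\infty\min\Big(1,\frac4{(k-1)^2u^2}\Big)du=\frac1p+\frac4{k-1}\le\frac9k .
$$
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:cover}}
If $i$ is the last opened batch, batch $i-a$ has at most $s2^{-a}$ pending states for every $0\le a<i$. An $s$-set has at most $(es/k)^k$ subsets of size at most $k$, for real $0<k\le s$. Given $i$, the number of possible pending sets is therefore at most
$$
\prod_{a\ge0}(e2^a)^{s2^{-a}}\le2^{5s}.
$$
This proves the memory bound.

Let $\sigma_i$ be the opening time of batch $i$. Let $D_{i,a}$ be the time from $\sigma_i$ until that batch has at most $s2^{-a}$ pending states. Then $\sigma_1=0$ and
$$
\sigma_i=\max_{1\le a<i}(\sigma_{i-a}+D_{i-a,a}).
$$
Put $b=\lceil4t_h\rceil$. From any start, a given state is missed for $b$ steps with probability at most $1/4$. Condition on the path up to $\sigma_i$. Markov's inequality for the number of pending states gives $\PP(D_{i,a}>kb)\le2^a4^{-k}$, and so
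$$
\EE\,2^{D_{i,a}/b}\le1+\sum_{k\ge0}2^k\,\PP(D_{i,a}>kb)\le3\cdot2^a .
$$
Let $f_i=\EE\,2^{\sigma_i/b}$. Bounding the maximum by a sum, we obtain $f_i\le3\sum_{1\le a<i}2^af_{i-a}$. Since $3\sum_{a\ge1}4^{-a}=1$, induction gives $f_i\le8^{i-1}$. By Jensen's inequality $\EE\sigma_i\le3b(i-1)$. Adding the return to $o$,
$$
\EE L\le3b\big(\lceil N/s\rceil+\log_2s\big)+t_h ,
$$
as required. \qed

\section{Proof of Proposition~\ref{prop:easy}}
Let $h=H/4$. States $1$ and $2$ jump to a uniform state with probability $1/h$ and otherwise stay. All other states always jump to a uniform state. Before the first jump to a target $y$, each other state receives one jump in expectation. Counting also the initial stay, $t_h\le3h+N\le H$.

Couple this chain with the one in which $1$ and $2$ are absorbing. The two executions differ within $4T$ calls with probability at most $4T/h$. The first halts within $4T$ calls with probability at least $3/4$. The second halts with probability at most $1/4$, by Fact~\ref{fact:closed}. Hence $4T/h\ge1/2$. \qed

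\section{Proof of Theorem~\ref{th:pathlb}}
Let $\mu(x)=1/H$ for $x\ge2$ and $\mu(1)=1-(N-1)/H\ge1/H$. Let every row of $P$ equal $\mu$, and take $X_0=1$. This chain is reversible and $t_h=H$. For $j\ge2$, let $P_j$ make $j$ absorbing, with all other rows equal to $\mu$ conditioned on avoiding $j$. By Fact~\ref{fact:closed}, the sampler halts on $P_j$ with probability at most $1/4$. We may assume that $T$ is finite on $P$.

\paragraph{Blocks.}
Let $B=\max(1,\lceil8T/H\rceil)$. Cut the beginning of $X_1,X_2,\dots$ into $B$ blocks with independent Poisson$(H)$ lengths, and let $\beta$ be the distribution of a block. Let $E_j$ be the set of blocks which avoid $j$. Under $\beta$, the events $E_2,\dots,E_N$ are independent, each with probability $1/e$. Write $\PP_j$ for the probability conditioned on all blocks avoiding $j$. Under $\PP_j$, the blocks form an initial piece of a path of $P_j$.

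Let $G$ be the event that the sampler halts by the end of the blocks without exceeding $4S$ bits. The blocks have total length below $BH/2$ with probability at most $4/(BH)\le1/20$, for $N\ge80$. Since $BH/2\ge4T$, Markov's inequality gives $\PP(G)\ge9/20$. On the other hand $\PP_j(G)\le1/4$.

Let $Z$ be the density of some $\PP_j$, or of a mixture of them, with respect to $\PP$ on a $\sigma$-field containing $G$. Then $\frac14\ge\frac34\big(\frac9{20}-\PP(Z<\frac34)\big)$, so that
\begin{equation}\label{eq:dens}
\PP(Z<3/4)\ge1/10 .
\end{equation}
We apply this twice.

\paragraph{The logarithmic term.}
For the uniform mixture, $Z$ is $e^B/(N-1)$ times the number of states $j\ge2$ missing from all blocks. It has mean $1$ and variance at most $e^B/(N-1)$. Chebyshev's inequality and \eqref{eq:dens} give
\begin{equation}\label{eq:Blog}
B\ge\ln\frac{N-1}{160}.
\end{equation}

\paragraph{The memory term.}
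Assume $S<\infty$, since otherwise \eqref{eq:Blog} suffices. Give the sampler a separate random tape for its initialization and for each block. Let $M_r$ be its configuration after block $r$. We replace $M_r$ by one of two absorbing symbols if the sampler has exceeded $4S$ bits, or has halted without doing so. Then $M_r$ takes at most $2^{4S+2}$ values, and $M_B$ determines $G$.

Let $\mathcal F_r$ be generated by all the tapes and by $M_1,\dots,M_r$. Let $A_r$ be the set of blocks which lead from $M_{r-1}$ to $M_r$ with the given tape. The density of $\PP_j$ on $\mathcal F_r$ is the martingale
$$
Z_{r,j}=\prod_{i\le r}(1+\delta_{i,j}),\qquad 1+\delta_{i,j}=\frac{\beta(A_i\mid E_j)}{\beta(A_i)}=e\,\beta(E_j\mid A_i).
$$
The relative entropy of $\beta(\cdot\mid A_r)$ with respect to $\beta$ is $\ln(1/\beta(A_r))$. As the $E_j$ are independent under $\beta$, it is at least the sum of the relative entropies of their indicators. Pinsker's inequality therefore gives
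$$
\sum_{j\ge2}\delta_{r,j}^2\le\frac{e^2}2\ln\frac1{\beta(A_r)} .
$$
The mean of $\ln(1/\beta(A_r))$ is the conditional entropy of $M_r$ given $\mathcal F_{r-1}$, which is at most $(4S+2)\ln2$. So for some $j$,
$$
v:=\EE\sum_{r\le B}\delta_{r,j}^2\le\frac{11B(S+1)}{N-1}.
$$
Stop $Z_{r,j}$ when it first leaves $[3/4,5/4]$. The stopped martingale has variance at most $(5/4)^2v$, so $\PP(Z_{B,j}<3/4)\le25v$. By \eqref{eq:dens},
\begin{equation}\label{eq:Bmem}
B\ge\frac{N-1}{2750(S+1)} .
\end{equation}
For large $N$, \eqref{eq:Blog} gives $B\ge2$, and then $T\ge H(B-1)/8\ge HB/16$. Together with \eqref{eq:Blog} and \eqref{eq:Bmem}, this proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:probe}}
(i) For $z\in[1/n,1]$ we have $z/2\le\PP(U\le z)\le z$. The $t$-th call is made only if $U\le V_t/t$, which has probability at most $\EE V_t/t\le g_o(y)/t$. Summing over $t$ bounds the number of calls. Selection requires $U\le V_n/n$, which gives the upper bound on its probability.

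For the lower bound, let $\xi_1,\xi_2,\dots$ be the i.i.d.\ gaps between visits to $y$. A gap is infinite if the chain is absorbed, and later gaps are then drawn independently. Let $m=\EE\min(\xi_1,n)$. If $V_t=k$ and $t\le n$, then $\xi_1+\dots+\xi_k\ge t$, and so $\sum_{i\le k}\min(\xi_i,n)\ge t$. By Fact~\ref{fact:max}, with probability at least $1/2$ we have $V_t/t\ge1/(2m)$ for all $t\le n$. Since always $V_t/t\ge1/n$, the probe selects $y$ with probability at least $1/(8m)$. Finally $1-(1-q)^\xi\ge\min(\xi,n)/(2n)$, so that
$$
w(y)=q\sum_{k\ge0}(1-q)^kP_o^k(y,y)=\frac q{1-\EE(1-q)^{\xi_1}}\le\frac2m .
$$

(ii) Let $E_y$ be the event that $\Geo(x)$ visits $y$, and that the set visited up to and including its first visit to $y$ avoids $o$ and has weight at most $1/2$. Given $E_y$, the walk ends at $y$ without visiting $o$ with probability $w(y)$. Decomposing over the final state,
$$
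\PP\big(o\notin R,\ w(R)\le1/2\big)\le\sum_y\PP(E_y)w(y)=\EE\,w(\{y:E_y\text{ occurs}\})\le\frac12 .
$$
This is the claim. \qed

\section{Proof of Theorem~\ref{th:approx}}
At stage $j\ge1$, put $n=2^j$ and $q=1/n$, and draw $o=\Geo(1)$. Perform $r=\lceil5000\ln(4j^2/\epsilon)\rceil$ passes at scale $n$. A pass is interrupted, and raises an \emph{alarm}, if it selects a state or requests more than $n(1+\ln n)$ calls. The stage succeeds if at most $0.02\,r$ passes raise an alarm. In that case, apply \Geo{} successively $\lceil\log_2(2/\epsilon)\rceil$ times from $o$ and output the result.

We first bound the error. If $w(\Omega)>1/2$, each pass raises an alarm with probability at least $1-e^{-1/32}>0.03$. By Hoeffding's inequality, the stage then succeeds with probability at most $e^{-r/5000}\le\epsilon/(4j^2)$. These probabilities sum to at most $\epsilon/2$. If $w(\Omega)\le1/2$, Proposition~\ref{prop:probe}(ii) shows that $\Geo(x)$ visits $o$ with probability at least $1/2$, for every $x$. Then $K(x,\cdot)\ge\frac12K(o,\cdot)$, so each application of $K$ at least halves the distance to $\pi$. The total error is at most $\epsilon$.

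We now bound the cost. Let $n\ge10^5t_a$. By Fact~\ref{fact:root}, $\Gamma_o\le n/2000$ with probability at least $0.9$. For such a root, Proposition~\ref{prop:probe}(i) and Markov's inequality bound the probability of an alarm by $2\Gamma_o/n\le0.001$. The stage then fails with probability at most $0.05$, again by Markov's inequality. Stage $j$ makes $\cO(2^jj\ln(4j^2/\epsilon))$ calls in expectation, and uses $\cO(j+\ln N+\ln r)$ bits. Fact~\ref{fact:doubling} concludes the proof. \qed

\section{Proof of Theorem~\ref{th:hubs}}
Rounding down, assume that $s=2^k$. Let $r=\lceil32\ln(400N^2)\rceil$. At stage $j>k$, put $n=2^j$ and $n_i=n2^{-i}$, and proceed as follows.
\begin{enumerate}
\item Draw $o=\Geo(1)$ with $q=1/n$.
\item For $i=1,\dots,k$, perform $r$ passes at scale $n_i$ and store the set $A_i$ of selected states. The stage fails if this step requests more than $200rs$ selections or $100rkn(1+\ln n)$ calls.
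\item Order $\Omega$ by listing $o$, then $A_1,\dots,A_k$, then all other states. Keep the first occurrence of each state, and use the index within each group. Make one attempt of \STC{} with the ordered sweep and $1/q=100(800rkn+4Nn/s)$.
\end{enumerate}
By Proposition~\ref{prop:generic}, the output of a successful stage has distribution $\pi$. A stage makes $\cO(2^j(rkj+N/s))$ calls in expectation and uses $\cO(rs\ln N+j)$ bits. Note that $s\le N\le4t_a$. By Fact~\ref{fact:doubling}, it suffices to show that a stage with $n\ge100t_a$ succeeds with probability at least $3/4$.

By Fact~\ref{fact:root}, $\Gamma_o\le n$ except with probability $0.03$. Fix such a root, and consider the passes without their two limits. Proposition~\ref{prop:probe}(i) bounds the mean number of selections at scale $n_i$ by $r2^i$, and the mean total number of calls by $rkn(1+\ln n)$. Each limit is thus exceeded with probability at most $0.01$. Likewise, except with probability $0.01$,
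\begin{equation}\label{eq:hubs}
\sum_{i=1}^k4n_{i-1}|A_i|\le800rkn .
\end{equation}

Fix $i$ and $x$, and consider \Geo{} and $w$ at scale $n_i$. A fixed set of weight above $1/2$ is disjoint from $A_i$ with probability at most $e^{-r/32}$. Let $\theta$ be the conditional probability, given $A_i$, that the set visited by $\Geo(x)$ has weight above $1/2$ and misses $A_i$. Then $\EE\theta\le e^{-r/32}$, so $\PP(\theta>1/4)\le4e^{-r/32}$. There are at most $N^2$ pairs $(i,x)$, so except with probability $0.01$ we have $\theta\le1/4$ for all of them.

On this event, Proposition~\ref{prop:probe}(ii) shows that \Geo{} at scale $n_i$ visits $A_i\cup\{o\}$ with probability at least $1/4$ from every start. Concatenating such walks gives
$$
\max_x\EE_x\tau_{A_i\cup\{o\}}\le4n_i .
$$
By \eqref{eq:trace}, this also holds for $i=0$ with $A_0=\emptyset$. A state first listed in $A_i$ is preceded by all of $A_{i-1}\cup\{o\}$. A state of the last group is preceded by all of $A_k\cup\{o\}$. With \eqref{eq:hubs}, the sweep has mean length at most $800rkn+4Nn/s$, and the attempt fails with probability at most $0.01$. Altogether the stage fails with probability at most $0.08$. \qed

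\section{Proof of Theorem~\ref{th:exactlb}}
Let $\bar T$ be the supremum of $T$ over chains with $t_a\le H$, which we may assume finite. Proposition~\ref{prop:easy} gives $\bar T\ge H/32$, so we may also assume that $\bar S\le N/\ln^2N$. Put
$$
m=100\lceil\bar S\rceil,\qquad n=m\lfloor N/m\rfloor,\qquad k=\lceil\log_2N\rceil,\qquad\delta=\frac{10mk}n .
$$
For large $N$ we have $n\ge N/2$ and $n/m\ge\max(40,2k)$. We define a measure of progress, and then build a chain on which progress is slow.

\paragraph{A measure of progress.}
A \emph{history} is a finite execution from an initial configuration, with arbitrary answers, in which every random choice of the sampler has positive probability. A call \emph{leaves} a set $F$ if it is made at a state of $F$ and its answer is outside $F$. For a reachable configuration $u$, let $\cD_u$ be the family of nonempty sets $F$ such that every history ending at $u$ contains a call which leaves $F$. This family depends only on the sampler. It has three properties.
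\begin{itemize}
\item[(a)] If $u$ is initial, then $\cD_u$ is empty.
\item[(b)] If a piece of a history leads from $u$ to $u'$, then each $F\in\cD_{u'}\setminus\cD_u$ is left by a call in this piece.
\item[(c)] If $u$ outputs $z$, then $\cD_u$ contains every nonempty $F$ with $z\notin F$.
\end{itemize}
For (a), use the history with no calls. For (b), append the piece to a history which reaches $u$ without leaving $F$. For (c), suppose that a history reaches $u$ without leaving $F$. It has positive probability under the matrix whose rows are uniform on $F$ for states of $F$, and uniform on $\Omega$ otherwise. This contradicts Fact~\ref{fact:closed} with $\epsilon=0$.

Let $\rho$ be the distribution of the set $\{U_1,\dots,U_k\}$, where the $U_i$ are i.i.d.\ uniform on $\{1,\dots,n\}$. Along a halting history, $\rho(\cD_u)$ goes from $0$ to at least $1-k/n\ge1/2$.

\paragraph{A random chain.}
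Split $\{1,\dots,n\}$ into $m$ equal intervals and choose a \emph{trap} $y_i$ uniformly in the $i$-th. Give every state a uniform color in $\{1,\dots,m\}$. All these choices are independent. Let $h=H/(4m)\ge1$. A trap jumps to a uniform state of $\Omega$ with probability $1/h$ and otherwise stays. Any other state of color $i$ moves to $y_i$. This chain is irreducible.

The \emph{basin} of a trap consists of the trap and the non-trap states which move to it. Let $o$ be a trap with a largest basin. Before a jump lands in the basin of $o$, any other basin, and any single state, receives at most one jump in expectation. Hence $g_o(y)\le2h$ for traps and $g_o(y)\le2$ otherwise. By \eqref{eq:trace},
$$
t_a\le2mh+2N\le H .
$$

A set has \emph{type $i$} if it contains $y_i$ and all its other elements have color $i$. An \emph{exit} is a call at a trap whose answer is another state. On our chain, a set of type $i$ can only be left by an exit from $y_i$ or from a trap of color $i$. Each exit therefore leaves sets of at most two types.

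\paragraph{Large families contain many types.}
Call a family $\Delta$ of sets \emph{large} if $\rho(\Delta)>2^{-k}+k\delta$. We claim that a fixed large family contains sets of more than $m/5$ types, with probability at least $1-e^{-0.08m}$.

Let $W$ be the set of $y\le n$ with $\PP(\{y,U_2,\dots,U_k\}\in\Delta)>\delta$. Distinguishing whether all $U_i$ lie in $W$, we get $\rho(\Delta)\le(|W|/n)^k+k\delta$. Thus $|W|>n/2$.

Let $Z_i$ indicate that $\Delta$ contains a set of type $i$. The states of color $i$ in $\{1,\dots,n\}$ are distributed as the set formed by a Poisson number of i.i.d.\ uniform points, with mean $-n\ln(1-1/m)\ge n/m\ge40$. By Chebyshev's inequality, there are at least $n/(2m)$ points with probability at least $0.9$. They then provide at least $n/(4mk)$ independent groups of $k-1$ points. If $y_i\in W$, the probability that no group forms a member of $\Delta$ together with $y_i$ is at most $e^{-\delta n/(4mk)}=e^{-2.5}<0.1$. Hence
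$$
\sum_i\EE Z_i\ge0.8\sum_i\PP(y_i\in W)=0.8\,\frac{m|W|}n\ge0.4m .
$$
Given the traps, $Z_i$ is a nondecreasing function of the set of states with color $i$, and it depends on the traps only through $y_i$. Fact~\ref{fact:na} and the independence of the traps give
$$
\EE e^{-\lambda\sum_iZ_i}\le\prod_i\EE e^{-\lambda Z_i}\qquad\text{for all }\lambda\ge0 .
$$
Hoeffding's bound on the lower tail therefore applies, and $\PP(\sum_iZ_i\le m/5)\le e^{-0.08m}$. This proves the claim.

There are at most $2^{8\bar S+2}$ pairs of configurations of length at most $4\bar S$, and $2^{8\bar S+2}e^{-0.08m}<1$. We can thus fix traps and colors such that, for every such reachable pair $(u,u')$, if $\cD_{u'}\setminus\cD_u$ is large then it contains sets of more than $m/5$ types.

\paragraph{Counting exits.}
Run the sampler on this chain. The expected number of exits is at most $\bar T/h$. By Markov's inequality, some halting execution of positive probability has at most $4\bar T/h$ exits and never uses more than $4\bar S$ bits. Cut it into at most
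$$
1+\frac{40\bar T}{hm}=1+\frac{160\bar T}H
$$
pieces, each with at most $m/10$ exits. Consider a piece from $u$ to $u'$. By (b), the family $\cD_{u'}\setminus\cD_u$ contains sets of at most $m/5$ types, so it is not large. The piece therefore increases $\rho(\cD_u)$ by at most $2^{-k}+k\delta\le21mk^2/N$. Since the total increase is at least $1/2$,
$$
1+\frac{160\bar T}H\ge\frac N{42mk^2}.
$$
As $\bar T\ge H/32$, the left side is at most $192\bar T/H$. The theorem follows from $m\le200\bar S$ and $k=\cO(\ln N)$. \qed

\end{document}
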